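# LIMITS OF WEIGHTED CENTERS FOR SEMIDEFINITE PROGRAMMING WITH WEIGHTS VANISHING AT DIFFERENT RATES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chua showed that, under strict complementarity, the Cholesky-based weighted centers of a semidefinite program converge to weighted analytic centers of the optimal faces as the weights tend to zero along a ray. We replace this limit theorem by an estimate that holds for all strictly feasible primal-dual problems, in any fixed basis, uniformly over all positive weights of sum $\mu\le1$. Let $\omega$ be the smallest weight of a nondegenerate index. Under strict complementarity, the distance between the two kinds of centers is $O(\mu^3/\omega^2)$, and this order is attained. In general, the distance tends to zero whenever $\mu^{1+2^{-d}}$ and the weights of the degenerate indices are $o(\omega)$, where $d$ is a singularity degree. For each $d$ there are a problem and a family of weights for which this condition is also necessary. We deduce that, with or without strict complementarity, every maximally complementary pair is the limit of a weighted central path in a suitable basis. The estimate is also applied to homogeneous cone programming.

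**Key words.** weighted center, semidefinite programming, strict complementarity, singularity degree, Cholesky decomposition, homogeneous cone programming

**AMS subject classifications.** 90C22, 90C25, 90C51

## 1. Introduction

This paper studies weighted centers for semidefinite programming (SDP) near the optimal faces. The problems in question are

$$\text{(P)}\qquad \inf\{C\bullet X:\ \mathcal A(X)=b,\ X\succeq0\}$$

and

$$\text{(D)}\qquad \sup\{b^Ty:\ S=C-\mathcal A^*(y),\ S\succeq0\},$$

where $\mathcal A$ is a linear map on the symmetric matrices of order $n$ and $\bullet$ is the trace inner product. Both problems are taken to be strictly feasible.

For a positive vector $w$, let $W=\mathrm{Diag}(w)$. Chua [4] defined the *weighted centers* $(X(w),S(w))$ as the unique strictly feasible pair with

$$L_X^TSL_X=W,\tag{1.1}$$

where $L_X$ is the Cholesky factor of $X$. He proved that the notion is complete: every strictly feasible pair arises in this way in some orthonormal basis.

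The optimal faces split the indices into three sets. The set $B$ belongs to the primal face, $N$ belongs to the dual face, and the remaining *degenerate* indices form $T$. Strict complementarity means that $T=\emptyset$. The weights on $B$ and $N$ define *weighted analytic centers* $\bar X(w)$ and $\bar S(w)$ of the two faces (see section 2). The main convergence theorem of [4], Theorem 14, states that

$$T=\emptyset\quad\Longrightarrow\quad \lim_{t\downarrow0}X(tw)=\bar X(w).\tag{1.2}$$

This theorem needs strict complementarity, and it keeps the ratios of the weights fixed.

Under strict complementarity, Luo, Sturm, and Zhang [11] proved that the usual central path converges at the rate $O(t)$. Chua [5] proved that each path in (1.2) is analytic at $t=0$, which gives the same rate on each ray. Other weighted paths were treated by Preiß and Stoer [14] and by Lu and Monteiro [10].

Without strict complementarity, Halická, de Klerk, and Roos [8] showed that the usual central path converges but may miss the analytic center. Its limit was described in [9] and by Sporre and Forsgren [15], and its rate was studied by Basu and Mohammad-Nezhad [1]. Recently, Mohammad-Nezhad, Sampourmahani, and Terlaky [12] found a common analytic reparametrization of the Alizadeh–Haeberly–Overton paths with weights near the identity. Along each of these paths the ratios of the weights are fixed.

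We remove both restrictions from (1.2). Put

$$\mu=\sum_{i=1}^nw_i,\qquad \omega=\min_{i\in B\cup N}w_i,\qquad \kappa=\frac\mu\omega,\qquad \tau=\frac1\omega\sum_{i\in T}w_i,$$

and

$$\varepsilon(w)=\tau+(\kappa^q\mu)^{1/(q-1)},\qquad q=2^d.\tag{1.3}$$

Here $d$ is the singularity degree defined in section 2. It satisfies $1\le d\le|T|+1$. Our main result, Theorem 7, gives a constant $c_0$, depending on the data and the basis but not on $w$, such that

$$\|X(w)-\bar X(w)\|+\|S(w)-\bar S(w)\|\le c_0\sqrt{\varepsilon(w)}\qquad\text{whenever }\mu\le1.$$

The square root can be dropped if no index of $T$ lies between two indices of $B$ or between two indices of $N$. This is the case in almost every orthonormal basis. Under strict complementarity it is the case in every basis, and the bound becomes $c_0\mu^3/\omega^2$. Thus we recover (1.2) with its linear rate, and the smallest weight may be of any order larger than $\mu^{3/2}$.

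For every $d$, an example attains the order $\varepsilon(w)$. An example with $d=2$ shows that the square root is needed in general.

The estimate has two consequences that do not require strict complementarity. First, an explicit reweighting yields centers that converge to any prescribed weighted analytic centers. Second, completeness extends to the boundary: the limits of weighted central paths are exactly the pairs in the relative interiors of the optimal faces. This bears on the second question in [4, section 5]. We determine the set of all limits and bound the position of each, but we do not give a formula for the limit of an individual path when $T\ne\emptyset$.

Section 2 collects the facts needed about optimal faces. Section 3 contains the main theorem and its consequences, and section 4 treats homogeneous cone programming (HCP). The examples are worked out in Appendix A.

**Notation and conventions.** The norm $\|\cdot\|$ is the Frobenius norm. The submatrix of $M$ with rows in $J$ and columns in $J'$ is $M_{JJ'}$, and a dot stands for all indices. Empty blocks are ignored. The 0-1 diagonal matrix with support $J$ is $I_J$, and $w(J)=\sum_{i\in J}w_i$. Range and null space are written $\mathcal R$ and $\mathcal N$.

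Each $X\succeq0$ has a unique factorization $X=L_XL_X^T$ in which $L_X$ is lower triangular and every column is zero or has a positive diagonal entry. The upper triangular analogue is $X=U_XU_X^T$ [4, Propositions 1 and 2].

We write $a\lesssim a'$ if $a$ is at most $a'$ times a constant that depends only on the problem data.

## 2. Optimal faces and singularity degree of SDP

The following hypothesis is in force throughout.

ASSUMPTION 1. *Both* (P) *and* (D) *have positive definite feasible solutions.*

Any two feasible pairs satisfy

$$X\bullet S'+X'\bullet S=X\bullet S+X'\bullet S'.\tag{2.1}$$

Taking $(X',S')$ strictly feasible shows that feasible pairs with bounded gap $X\bullet S$ are bounded. Let $\mathcal F$ be the compact set of feasible pairs with $X\bullet S\le1$. It contains the product of the optimal faces $O_p$ and $O_d$.

We recall some results of [4, Proposition 7 and Theorem 8]. The barrier

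$$f_w(X)=-\sum_{i=1}^nw_i\log(L_X)_{ii}^2$$

is strictly convex, with gradient $-L_X^{-T}WL_X^{-1}$. The matrix $X(w)$ minimizes $C\bullet X+f_w(X)$ over the primal feasible region, and $S(w)=-\nabla f_w(X(w))$. In particular $X(w)\bullet S(w)=\mu$. By uniqueness of triangular factors, (1.1) is equivalent to

$$L_X^TU_S=W^{1/2}.\tag{2.2}$$

Reversing the order of the indices and exchanging $X$ with $S$ preserves (2.2). Hence each primal statement below has a dual counterpart, which we use *by symmetry*.

Let $X^*\in\mathrm{relint}(O_p)$ and $S^*\in\mathrm{relint}(O_d)$. Such a pair is called *maximally complementary*. The sets

$$B=\{i:(L_{X^*})_{ii}>0\},\qquad N=\{i:(U_{S^*})_{ii}>0\}$$

are disjoint and do not depend on the pair [4, section 2]. Put $J=B\cup N$, which is nonempty by Assumption 1, and let $T$ be its complement. The weighted analytic centers $\bar X(w)$ and $\bar S(w)$ are the minimizers of

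$$-\sum_{i\in B}w_i\log(L_X)_{ii}^2\ \text{ on }\mathrm{relint}(O_p),\qquad -\sum_{i\in N}w_i\log(U_S)_{ii}^2\ \text{ on }\mathrm{relint}(O_d).$$

By [4, Lemma 6], some lower triangular $L$ with positive diagonal satisfies $LX^*L^T=I_B$ and $L^{-T}S^*L^{-1}=I_N$. The corresponding transformation of the problems preserves $B$, $N$, and both kinds of centers, and it changes distances by bounded factors. We may therefore assume that the problems are *normalized*, meaning that $(X^*,S^*)=(I_B,I_N)$.

Let $\mathbb L=\ker\mathcal A$. Feasible solutions of normalized problems lie in $I_B+\mathbb L$ and $I_N+\mathbb L^\perp$, and $O_p$ consists of the feasible $X$ with $X=I_BXI_B$. Put

$$\mathbb L_B=\{Y_{BB}:Y\in\mathbb L,\ Y=I_BYI_B\}.$$

Every feasible pair satisfies

$$S_{BB}\perp\mathbb L_B,\qquad \operatorname{tr}X_{NN}+\operatorname{tr}S_{BB}=X\bullet S.\tag{2.3}$$

For weighted centers and $i\in B$, this gives $(U_S)_{ii}^2\le S_{ii}\le\mu$. By (2.2) and symmetry,

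$$(L_{X(w)})_{ii}^2\ge w_i/\mu\quad(i\in B),\qquad (U_{S(w)})_{ii}^2\ge w_i/\mu\quad(i\in N).\tag{2.4}$$

We measure the failure of strict complementarity by facial reduction [3]. Pataki [13] gives a normal form based on sequences of the following kind. A *primal reducing sequence* of length $e\ge0$ consists of subspaces

$$\mathcal N(S^*)=\mathbb V_0\supsetneq\dots\supsetneq\mathbb V_e=\mathcal R(X^*)$$

and symmetric matrices $\Xi_1,\dots,\Xi_e$ orthogonal to all primal feasible solutions, such that the quadratic form of $\Xi_k$ is nonnegative on $\mathbb V_{k-1}$ and its zero set there is $\mathbb V_k$. Dual reducing sequences are defined by symmetry.

LEMMA 2. *Primal and dual reducing sequences exist, and their lengths are at most $|T|$.*

*Proof.* Suppose that $\mathbb V_{k-1}\supsetneq\mathcal R(I_B)$ has been constructed. Let $\mathbb E$ be the space of symmetric matrices with range in $\mathbb V_{k-1}$. Every feasible matrix in $\mathbb E$ is optimal, so $\mathbb E\cap(I_B+\mathbb L)$ contains no matrix that is positive definite on $\mathbb V_{k-1}$.

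Separation gives a nonzero $\Xi\succeq0$ in $\mathbb E$ such that $\Xi\bullet X\le0$ on this affine set. The functional is then constant on the set, and its value is $\Xi\bullet I_B\ge0$, hence zero. It therefore vanishes on $\mathbb E\cap(\mathbb RI_B+\mathbb L)$, and it extends from $\mathbb E$ to a functional $\Xi_k$ vanishing on $\mathbb RI_B+\mathbb L$. The resulting subspace satisfies $\mathcal R(I_B)\subseteq\mathbb V_k\subsetneq\mathbb V_{k-1}$. Finally, $\dim\mathbb V_0-|B|=|T|$. □

The *singularity degree* $d$ is one plus the larger of the minimal lengths of primal and dual reducing sequences. It is invariant under changes of basis, and $d=1$ exactly when $T=\emptyset$.

For $(X,S)\in\mathcal F$, put

$$\delta_p=\|X-I_BXI_B\|,\qquad\delta_d=\|S-I_NSI_N\|,\qquad\delta=\delta_p+\delta_d.$$

The next lemma is a form of Sturm's error bound [16], and the proof follows his argument. We need the bound in terms of the rows indexed by $N$, rather than the duality gap.

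LEMMA 3. *For normalized problems and $(X,S)\in\mathcal F$, the following hold.*

1. $\delta_p^q\lesssim\|X_{NN}\|^2+\|X_{NB}\|^2+\|X_{NT}\|^2\lesssim X\bullet S$.
2. *There is a symmetric $R$ with $X_{BB}-R\in I+\mathbb L_B$ and $\|R\|\lesssim\delta_p$.*

*Proof.* Take a shortest primal reducing sequence. Let $\Pi_k$ be the orthogonal projector onto $\mathbb V_k$, and let $s_k=\|X-\Pi_kX\Pi_k\|$. The matrix $\Pi_{k-1}\Xi_k\Pi_{k-1}$ dominates a positive multiple of $\Pi_{k-1}-\Pi_k$. Since $\Xi_k\bullet X=0$,

$$(\Pi_{k-1}-\Pi_k)\bullet X\lesssim\Xi_k\bullet(\Pi_{k-1}X\Pi_{k-1}-X)\lesssim s_{k-1}.$$

Also $(I-\Pi_{k-1})\bullet X\le\sqrt n\,s_{k-1}$. Using $X_{ij}^2\le X_{ii}X_{jj}$ in an orthonormal basis adapted to $\mathbb V_k$, we get

$$s_k^2\le2\operatorname{tr}(X)\,(I-\Pi_k)\bullet X\lesssim s_{k-1}.$$

Now $s_e=\delta_p$ is bounded, $\Pi_0=I_{B\cup T}$, and $q\ge2^{e+1}$. Hence $\delta_p^q\lesssim s_0^2$, which is the first inequality. The second follows from $X_{ij}^2\le X_{ii}X_{jj}$ and (2.3).

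For part 2, consider the linear map $Y\mapsto Y-I_BYI_B$ on $\mathbb L$. The distance from $Y$ to its kernel is at most a constant times the norm of the image. Apply this to $Y=X-I_B$. □

## 3. Weighted centers near optimal faces

In Lemmas 4–6, the problems are normalized, $w$ is a positive vector with $\mu\le1$, and $X,S,\bar X,\bar S$ stand for $X(w),S(w),\bar X(w),\bar S(w)$. The estimates are expressed through

$$\theta=\tau+\kappa\delta.$$

Note that $\delta\le\theta$, because $\kappa\ge1$.

### 3.1. A comparison pair

As $w$ varies, $\bar X$ and $\bar S$ may approach the relative boundaries of the optimal faces. We therefore measure errors after a triangular scaling adapted to these centers.

Let $\bar L$ be the lower triangular factor of $\bar X_{BB}$, and let $\bar U$ be the upper triangular factor of $\bar S_{NN}$. The negative gradients of the two facial barriers are

$$G=\bar L^{-T}W_{BB}\bar L^{-1},\qquad H=\bar U^{-T}W_{NN}\bar U^{-1}.$$

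Optimality of $\bar X$ means that $G\perp\mathbb L_B$. So the inner product with $G$ is constant on $I+\mathbb L_B$, with value $G\bullet\bar X_{BB}=w(B)$. With $R$ from Lemma 3 and its dual counterpart $R'$, we obtain

$$\begin{aligned}\operatorname{tr}G&=w(B),&G\bullet X_{BB}&=w(B)+G\bullet R,\\ \operatorname{tr}H&=w(N),&H\bullet S_{NN}&=w(N)+H\bullet R'.\end{aligned}\tag{3.1}$$

Define matrices that are block diagonal with respect to $(B,T,N)$ by

$$\tilde X=\bar X_{BB}\oplus0\oplus H,\qquad \tilde S=G\oplus0\oplus\bar S_{NN},\qquad \tilde L=\bar L\oplus I\oplus\bar U^{-T}W_{NN}^{1/2}.$$

In the original order of the indices, $\tilde L$ is lower triangular with positive diagonal. So is $M=\tilde L^{-1}L_X$. Put

$$Y=M-I,\qquad Z=M^{-1}-I,\qquad\Delta=X\bullet\tilde S+\tilde X\bullet S-2w(J).$$

The quantities $\Delta$ and $\theta$ are unchanged by the primal-dual symmetry.

The next lemma is a nonasymptotic version of the trace computation in [4, Lemma 13]. Related computations for the usual central path appear in [9, 11].

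LEMMA 4. *We have*

$$\|W_{JJ}^{1/2}Y_{J\cdot}\|^2+\|W^{1/2}Z_{\cdot J}\|^2\le\Delta\lesssim\omega\theta\tag{3.2}$$

*and*

$$\|(MM^T-I)_{JJ}\|\lesssim\sqrt\theta+\theta.\tag{3.3}$$

*Proof.* By (2.1), $X\bullet\bar S+\bar X\bullet S=\mu$. Together with (3.1), this gives

$$\Delta=w(T)+G\bullet R+H\bullet R'\lesssim w(T)+\mu\delta=\omega\theta.$$

On the other hand,

$$\begin{aligned}X&=\tilde LMM^T\tilde L^T,&\tilde S&=\tilde L^{-T}WI_J\tilde L^{-1},\\ \tilde X&=\tilde LI_J\tilde L^T,&S&=\tilde L^{-T}M^{-T}WM^{-1}\tilde L^{-1}.\end{aligned}$$

Substituting these expressions in the definition of $\Delta$ yields

$$\Delta=\sum_{i\in J}w_i\Big(M_{ii}-\frac1{M_{ii}}\Big)^2+\sum_{i\in J,\ j\ne i}w_iY_{ij}^2+\sum_{j\in J,\ i\ne j}w_iZ_{ij}^2.$$

Since $1$ lies between $M_{ii}$ and $1/M_{ii}$, we have $(M_{ii}-1/M_{ii})^2\ge Y_{ii}^2+Z_{ii}^2$. This proves (3.2).

In particular, $\|Y_{J\cdot}\|^2\lesssim\theta$. Then (3.3) follows from $(MM^T-I)_{JJ}=Y_{JJ}+Y_{JJ}^T+Y_{J\cdot}Y_{J\cdot}^T$. □

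### 3.2. Distance to the weighted analytic centers

Lemma 4 bounds the block $X_{NB}$ in terms of $\delta$, while Lemma 3 bounds $\delta$ in terms of such blocks. Combining the two eliminates $\delta$.

LEMMA 5. $\theta\lesssim\varepsilon(w)$.

*Proof.* By (2.3), $\|X_{NN}\|\le\mu$ and

$$\|X_{NT}\|^2\le\operatorname{tr}X_{NN}\operatorname{tr}X_{TT}\lesssim\mu\delta\le\mu\theta.$$

Next, $X_{NB}=\tilde L_{NN}(MM^T)_{NB}\bar L^T$, where $\|\tilde L_{NN}\|^2=\operatorname{tr}H\le\mu$ and $\|\bar L\|^2=\operatorname{tr}\bar X\lesssim1$. If $\theta\le1$, then (3.3) gives $\|X_{NB}\|^2\lesssim\mu\theta$. If $\theta>1$, the same bound follows from $\|X_{NB}\|^2\lesssim\mu$. Lemma 3 and symmetry now give

$$\delta^q\lesssim\mu(\mu+\theta).$$

Since $\kappa\ge1$ and $\mu\le1$, we have $\mu\le\varepsilon(w)$. So the lemma holds if $\theta\le2\tau$ or $\theta\le\mu$. Otherwise $\mu<\theta\le2\kappa\delta$, and hence $\theta^q\lesssim\kappa^q\mu\theta$. Dividing by $\theta$ completes the proof. □

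The bound (3.3) only gives an error of order $\sqrt\theta$ in the block $X_{BB}$. The orthogonality in (2.3) improves this. We say that $T$ *separates* an index set if some element of $T$ lies between two elements of that set.

LEMMA 6. *If $T$ does not separate $B$, then $\|X_{BB}-\bar X_{BB}\|\lesssim\theta$.*

*Proof.* Write $D=Y_{BB}$ and $V=W_{BB}$. Then

$$\begin{aligned}\bar L^{-1}(X_{BB}-\bar X_{BB}-R)\bar L^{-T}&=D+D^T+E_p,\\ \bar L^T(S_{BB}-G)\bar L&=VZ_{BB}+Z_{BB}^TV+E_d,\end{aligned}$$

where

$$E_p=Y_{B\cdot}Y_{B\cdot}^T-\bar L^{-1}R\bar L^{-T},\qquad E_d=Z_{\cdot B}^TWZ_{\cdot B}.$$

The two left-hand sides are orthogonal, because $X_{BB}-\bar X_{BB}-R\in\mathbb L_B$ and $S_{BB}-G\perp\mathbb L_B$.

From $Y+Z+YZ=0$ we get $Z_{BB}=-D-F$, where $F=(YZ)_{BB}$ is lower triangular. Therefore

$$(D+D^T+E_p)\bullet\big(2V(D+F)-E_d\big)=0.\tag{3.4}$$

For $i,j\in B$ we have $F_{ij}=\sum_{j\le k\le i}Y_{ik}Z_{kj}$. By hypothesis no such $k$ lies in $T$, so $F=Y_{BJ}Z_{JB}$.

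Put $\xi=(\Delta+\mu\|R\|)/\sqrt\omega$. We have $\|V^{1/2}\bar L^{-1}\|^2=\operatorname{tr}G\le\mu$, and hence $\|\bar L^{-1}\|^2\le\mu/\omega$. With (3.2), these bounds give

$$\|V^{1/2}F\|\le\xi,\qquad\|V^{1/2}E_p\|\le\xi,\qquad\|E_d\|\le\sqrt\omega\,\xi.$$

Let $a=\|V^{1/2}D\|$. Since $D$ and $F$ are lower triangular,

$$(D+D^T)\bullet VD=a^2+\sum_{i\in B}w_iD_{ii}^2\ge a^2$$

and

$$|(D+D^T)\bullet VF|=\Big|D\bullet VF+\sum_{i\in B}w_iD_{ii}F_{ii}\Big|\le2a\xi.$$

The remaining terms of (3.4) satisfy

$$|E_p\bullet V(D+F)|\le\xi(a+\xi),\qquad|(D+D^T+E_p)\bullet E_d|\le(2a+\xi)\xi.$$

Thus $2a^2\le8a\xi+3\xi^2$, so $a\le5\xi$. Finally,

$$\|X_{BB}-\bar X_{BB}\|=\|\bar L(D+D^T+Y_{B\cdot}Y_{B\cdot}^T)\bar L^T\|\lesssim\frac{a}{\sqrt\omega}+\frac\Delta\omega\lesssim\frac\Delta\omega+\kappa\|R\|\lesssim\theta.\qquad\square$$

These lemmas yield the main theorem.

THEOREM 7. *Under Assumption 1, there is a constant $c_0$, depending only on $(\mathcal A,b,C)$, such that the following hold for every positive $w$ with $\mu\le1$, where $\varepsilon(w)$ is given by* (1.3).

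1. $\|X(w)-\bar X(w)\|+\|S(w)-\bar S(w)\|\le c_0\sqrt{\varepsilon(w)}$.
2. *If $T$ does not separate $B$, then $\|X(w)-\bar X(w)\|\le c_0\,\varepsilon(w)$. If $T$ does not separate $N$, then $\|S(w)-\bar S(w)\|\le c_0\,\varepsilon(w)$.*
3. *If there are strictly complementary solutions, then*
$$\|X(w)-\bar X(w)\|+\|S(w)-\bar S(w)\|\le c_0\,\frac{(w_1+\dots+w_n)^3}{(\min_iw_i)^2}.$$

*In particular, both distances tend to zero along every sequence of weights with*

$$w(T)+\mu^{1+2^{-d}}=o(\omega).\tag{3.5}$$

*Proof.* Normalize the problems. If $\varepsilon(w)\ge1$, parts 1 and 2 follow from the boundedness of $\mathcal F$. Let $\varepsilon(w)<1$. We have

$$\|X-\bar X\|\le\delta_p+\|X_{BB}-\bar X_{BB}\|,\qquad X_{BB}-\bar X_{BB}=\bar L(MM^T-I)_{BB}\bar L^T.$$

By (3.3) and Lemma 5, $\|X-\bar X\|\lesssim\theta+\sqrt\theta\lesssim\sqrt{\varepsilon(w)}$. If $T$ does not separate $B$, Lemmas 5 and 6 give $\|X-\bar X\|\lesssim\varepsilon(w)$. The dual bounds follow by symmetry.

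If $T=\emptyset$, then $\tau=0$ and $q=2$, so part 3 follows from part 2. Finally, $\kappa^q\mu=(\mu^{1+1/q}/\omega)^q$. Hence (3.5) is equivalent to $\varepsilon(w)\to0$, which also forces $\mu\to0$. □

For almost every orthogonal $Q$, the leading minor of order $|B|$ of $Q^TX^*Q$ and the trailing minor of order $|N|$ of $Q^TS^*Q$ are nonzero. In such a basis $B$ comes first and $N$ comes last, so both bounds of part 2 apply.

Along a ray, $\varepsilon(tw)\to\tau$. Thus Theorem 7 bounds the failure of the conclusion of (1.2) by the relative weight of the degenerate indices. That weight can be made negligible without knowing $T$ in advance.

COROLLARY 8. *Fix a positive vector $v$. For $0<t<1$, define*

$$w_i(t)=\begin{cases}tv_i&\text{if }\max\{(L_{X(tv)})_{ii},(U_{S(tv)})_{ii}\}\ge1/|\log t|,\\ t^2v_i&\text{otherwise.}\end{cases}$$

*Under Assumption 1, $(X(w(t)),S(w(t)))\to(\bar X(v),\bar S(v))$ as $t\downarrow0$.*

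*Proof.* Normalization multiplies the diagonal entries in the test by fixed positive numbers. By (2.4), the maximum is bounded away from zero for $i\in J$. By Lemma 3 and symmetry, it is $O(t^{1/(2q)})$ for $i\in T$. So, for small $t$, the first case occurs exactly on $J$. The weighted analytic centers for $w(t)$ and $v$ then coincide, and $\varepsilon(w(t))=O(t^{1/(q-1)})$. □

### 3.3. Sharpness

The two propositions below are proved in Appendix A.

PROPOSITION 9. *For every $d\ge1$ there are problems of order $2d+3$ that satisfy Assumption 1, have singularity degree $d$, and have the following properties. The set $T$ has $d-1$ elements and separates neither $B$ nor $N$. If two specified indices of $J$ have weight $\beta$, the rest of $J$ has weight $\alpha\le\beta$, and the indices of $T$ have weight $\gamma\le\beta$, then*

$$\|X(w)-\bar X(w)\|\gtrsim\min\{1,\varepsilon(w)\}\qquad\text{whenever }\mu\le1.$$

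For these weights the distance has exactly the order $\min\{1,\varepsilon(w)\}$. Hence (3.5) is necessary as well as sufficient for it to vanish. In particular, under strict complementarity the condition $\mu^{3/2}=o(\omega)$ cannot be relaxed to $\mu^{3/2}=O(\omega)$.

PROPOSITION 10. *There are problems of order $8$ satisfying Assumption 1, with $d=2$, and a curve of weights along which $\varepsilon(w)\to0$ and $\|X(w)-\bar X(w)\|\gtrsim\sqrt{\varepsilon(w)}$.*

### 3.4. Limit points of weighted central paths

For invertible $P$, let $z(P,w)$ be the feasible pair $(X,S)$ for which $(P^TXP,P^{-1}SP^{-T})$ solves (1.1). The *weighted central paths* of [4] are the curves $t\mapsto z(Q,tw)$ with $Q$ orthogonal.

Lower triangular transformations with positive diagonal preserve (1.1). Hence $z(P,w)=z(Q,w)$ when $Q$ is the orthogonal factor in the QR factorization of $P$. The family of weighted central paths is therefore invariant under all changes of basis.

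Each path is semialgebraic and bounded near $t=0$, so it converges as $t\downarrow0$ (see [2]; this approach to convergence is that of [8]). Its limit is maximally complementary, by [4, Lemma 12] and symmetry. We prove the converse.

THEOREM 11. *Under Assumption 1, for every $p^*\in\mathrm{relint}(O_p)\times\mathrm{relint}(O_d)$ there are an orthogonal $Q$ and weights $w_1\ge\dots\ge w_n>0$ with $\lim_{t\downarrow0}z(Q,tw)=p^*$. Thus the limits of weighted central paths are exactly the maximally complementary pairs.*

*Proof.* After a change of basis, $p^*=(I_B,I_N)$, with the indices of $B$ first, those of $N$ second, and those of $T$ last. Call an orthogonal matrix *admissible* if it has the form $Q_B\oplus Q_N\oplus I$.

Transformation by an admissible matrix keeps the problems normalized, with the same $B$, $N$, and $d$. It also preserves the bound on $\mathcal F$ and the constants in Lemma 3 and its dual. The proof of Theorem 7 uses no other constants of the data, so one $c_0$ serves in all admissible bases.

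*Step 1: Weights attached to optimal pairs.* Let $\Omega$ be a closed ball of radius $r>0$ about $p^*$ in the affine hull of $O_p\times O_d$, contained in the relative interior. Fix a strictly feasible pair $(X^0,S^0)$, and put $G_0=S^0_{BB}$ and $H_0=\eta X^0_{NN}$. For $p=(X',S')\in\Omega$, define

$$\Gamma(p)=X'_{BB}G_0\ \oplus\ H_0S'_{NN}\ \oplus\ \gamma I.$$

This matrix is diagonalizable with positive eigenvalues. Fix $\eta>0$, and then take $\gamma>0$, so small that throughout $\Omega$ the eigenvalues of each block exceed those of the later blocks.

Let $w(p)$ list the eigenvalues in nonincreasing order. Schur decomposition gives an admissible $Q(p)$ such that $Q(p)^T\Gamma(p)Q(p)$ is lower triangular with diagonal $w(p)$.

We use an observation from [4, Theorem 9]. If $X,S\succ0$ and $XS$ is lower triangular, then $L_X^TSL_X=L_X^{-1}(XS)L_X$ is diagonal, with the same diagonal as $XS$. So, in the basis $Q(p)$, the matrices $G_0$ and $H_0$ become the negative gradients at $p$ of the facial barriers with weights $w(p)$. By (2.3) and symmetry, they are orthogonal to the directions of the optimal faces. Hence $p$ is the pair of weighted analytic centers for this basis and these weights.

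Put $z_t(p)=z(Q(p),tw(p))$. Uniformly on $\Omega$, we have $\varepsilon(tw(p))=O(\gamma+t^{1/(q-1)})$. By Theorem 7, we can fix $\gamma$ so that

$$\|z_t(p)-p\|\le r\qquad\text{for all }p\in\Omega\text{ and all small }t.\tag{3.6}$$

*Step 2: A fixed point.* Let $Q_{[i]}$ consist of the first $i$ columns of $Q$, and put $w_{n+1}=0$. As in [6], write the barrier as a sum over a chain of subspaces:

$$f_w(Q^TXQ)=-\sum_{i=1}^n(w_i-w_{i+1})\log\det(Q_{[i]}^TXQ_{[i]}).$$

If $w_i(p)>w_{i+1}(p)$, the range of $Q(p)_{[i]}$ is the invariant subspace of $\Gamma(p)^T$ belonging to its $i$ largest eigenvalues. Thus the barrier, and with it $z_t(p)$, does not depend on the choice of $Q(p)$.

The map $z$ is continuous. Indeed, it is locally bounded, limits of solutions remain positive definite because $\det X\det S=\prod_iw_i$, and solutions are unique. If $p_k\to p$, every accumulation point of $Q(p_k)$ is a valid choice of $Q(p)$. It follows that $z_t$ is continuous on $\Omega$.

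Let $\Pr$ be the orthogonal projection onto the affine hull of $O_p\times O_d$. By (3.6), the map

$$p\mapsto p^*+p-\Pr z_t(p)$$

sends $\Omega$ into itself. Brouwer's theorem gives $p_t\in\Omega$ with $\Pr z_t(p_t)=p^*$. As $t\downarrow0$, the pairs $z_t(p_t)$ are bounded and their accumulation points are optimal. Hence $z_t(p_t)\to p^*$.

Choose $t_k\downarrow0$ such that $Q_k=Q(p_{t_k})$ and $w^k=w(p_{t_k})$ converge, say to $Q$ and $w$. The vector $w$ is positive and nonincreasing. Transforming by $Q$, which fixes $p^*$, we may assume that $Q=I$.

*Step 3: Freezing the basis and the weights.* Put

$$(X_k,S_k)=z(Q_k,t_kw^k),\qquad(X_k',S_k')=z(I,t_kw).$$

The first sequence tends to $p^*$. It suffices to show that the second does too.

Let $L_k$ be the Cholesky factor of $Q_k^TX_kQ_k$. By (2.2)–(2.4) and the boundedness of $\mathcal F$, the triangular matrices $(L_k)_{BB}$ and $t_k^{-1/2}(L_k)_{NN}$ are bounded, and their diagonals are bounded away from zero. They therefore stay in compact sets of invertible matrices.

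Apply the LQ factorization, which is continuous on invertible matrices, to the first two diagonal blocks of $Q_kL_k$. Since $Q_k\to I$, this gives admissible $O_k\to I$ such that $Q_kL_kO_k^T$ is lower triangular with positive diagonal. That matrix is $L_{X_k}$, so

$$L_{X_k}^TS_kL_{X_k}=t_kV_k,\qquad V_k=O_k\,\mathrm{Diag}(w^k)\,O_k^T\to W.$$

Let $M_k=L_{X_k}^{-1}L_{X_k'}$. Identity (2.1) for the two pairs becomes

$$\|W^{1/2}M_k\|^2+\|W^{1/2}M_k^{-1}\|^2-2\operatorname{tr}W=(W-V_k)\bullet(M_kM_k^T-I).$$

Expanding the left side as in Lemma 4, we obtain

$$w_n\|M_k-I\|^2\le\|W-V_k\|\big(2\|M_k-I\|+\|M_k-I\|^2\big).$$

Hence $M_k\to I$. Finally,

$$X_k'-X_k=L_{X_k}(M_kM_k^T-I)L_{X_k}^T,\qquad S_k'-S_k=t_kL_{X_k}^{-T}(M_k^{-T}WM_k^{-1}-V_k)L_{X_k}^{-1}.$$

Both $\|L_{X_k}\|^2$ and $t_k\|L_{X_k}^{-1}\|^2$ are bounded, because $X_k$ and $S_k$ are bounded and $V_k\to W\succ0$. So both differences tend to zero. □

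## 4. Application to homogeneous cone programming

Let $K$ be an open homogeneous cone of rank $r$. Consider the problem of minimizing $c^Tx$ over the points of $\mathrm{cl}(K)$ in a given affine space. Assume that this problem and its dual are strictly feasible.

Each $x\in\mathrm{cl}(K)$ has a distinguished triangular factor in the associated $T$-algebra. Denote its diagonal entries by $\rho_1(x),\dots,\rho_r(x)$. By [4, section 4.1 and the proof of Lemma 17], there are an injective linear map $\mathcal M$ into the symmetric matrices of some order $n$, and a surjection $\pi:\{1,\dots,n\}\to\{1,\dots,r\}$, such that

$$x\in K\iff\mathcal M(x)\succ0,\qquad(L_{\mathcal M(x)})_{jj}=\rho_{\pi(j)}(x)\quad(x\in\mathrm{cl}(K)).\tag{4.1}$$

The substitution $X=\mathcal M(x)$ gives an SDP problem that is strictly feasible and has a nonempty bounded optimal set. It therefore satisfies Assumption 1. It has strictly complementary solutions if the HCP problem does ([7]; see [4, section 4.2]).

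For positive $v\in\mathbb R^r$, let $x(v)$ minimize $c^Tx-\sum_iv_i\log\rho_i(x)^2$ over the strictly feasible solutions. Let $B_K$ be the set of $i$ with $\rho_i>0$ on the relative interior of the optimal face, and let $\bar x(v)$ minimize $-\sum_{i\in B_K}v_i\log\rho_i(x)^2$ there. Define $w_j=v_i/|\pi^{-1}(i)|$ for $j\in\pi^{-1}(i)$.

COROLLARY 12. *If $\sum_iv_i\le1$, then $\|x(v)-\bar x(v)\|\lesssim\sqrt{\varepsilon(w)}$, where $\varepsilon$ refers to the SDP reformulation. If, in addition, the HCP problem has strictly complementary solutions, then*

$$\|x(v)-\bar x(v)\|\lesssim\frac{(v_1+\dots+v_r)^3}{(\min_iv_i)^2}.$$

*Proof.* By (4.1), we have $B=\pi^{-1}(B_K)$, $\mathcal M(x(v))=X(w)$, and $\mathcal M(\bar x(v))=\bar X(w)$. Moreover, $\sum_jw_j=\sum_iv_i$ and $\min_jw_j\ge\min_iv_i/n$. Apply Theorem 7 and the injectivity of $\mathcal M$. □

The choice $v=(t,\dots,t)$ gives [4, Corollary 19].

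## 5. Conclusion

Three questions remain open here.

1. The constant in Theorem 7 depends on the basis. An estimate that tracks this dependence would cover targets whose bases move toward a position where $B$ or $N$ changes.
2. Theorem 11 is proved by a fixed point argument. When $T\ne\emptyset$, it gives no formula for the weights that lead to a prescribed optimal pair.
3. Condition (3.5) is sharp over the problems of singularity degree $d$. A particular problem may allow a larger region of weights, and it would be useful to read that region off the data.

## Appendix A. Technical results

In both examples, $X$ ranges over an affine space given by a parametrization, and the objective is $y_0$. The point with $x=0$, $y_0=1$, and all other $y_k=1/2$ is strictly feasible. The optimal set is $\{y=0,\ |x|\le1\}$. It is bounded, so the dual is strictly feasible as well.

The set $B$ consists of the diagonal positions that are nonzero at $x=0$, $y=0$. A dual optimal $S$ vanishes on the rows in $B$ and satisfies $S\bullet X=y_0$ identically. Comparing coefficients shows that $N$ consists of the diagonal positions with entry $y_0$.

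We write $h(s)=s/(1+s)$.

*Proof of Proposition 9.* The construction uses a chain of quadratic inequalities of the kind in Sturm's example [16]. Let $X$ be the direct sum of

$$[1+y_d],\quad[y_0],\quad[1-x],\quad\begin{bmatrix}1+x&y_1\\y_1&y_0\end{bmatrix},\quad\begin{bmatrix}1&y_{k+1}\\y_{k+1}&y_k\end{bmatrix}\quad(1\le k<d).$$

Permute the indices into the order $B,T,N$. Here $T$ consists of the diagonal positions with entries $y_1,\dots,y_{d-1}$. The two indices of weight $\beta$ are those of the first two blocks above.

Then $\omega=\alpha$, $\beta\le\mu\le n\beta$, and $\tau=(d-1)\gamma/\alpha$. The center $\bar X(w)$ has $x=0$. Put $q=2^d$. We verify at the end that $d$ is the singularity degree.

The center $X(w)$ minimizes

$$y_0-\beta\log y_0-\beta\log(1+y_d)-\alpha\log(1-x^2)-\alpha\log\Big(y_0-\frac{y_1^2}{1+x}\Big)-\gamma\sum_{k=1}^{d-1}\log(y_k-y_{k+1}^2).$$

Stationarity in $y_0$ and $y_d$ gives $y_0>\beta$ and $y_d>0$. Thus all $y_k$ are positive. Define

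$$u=\frac{y_1^2}{(1+x)y_0-y_1^2},\qquad p_k=\frac{\gamma y_k}{y_k-y_{k+1}^2}\quad(1\le k<d),\qquad p_d=\beta h(y_d).$$

Stationarity in $x,y_1,\dots,y_d$ reads

$$x=\frac u{2+u},\qquad p_1=2\alpha u,\qquad p_{k+1}=2(p_k-\gamma)\quad(1\le k<d).\tag{A.1}$$

Solving the recursion gives $q\alpha u=p_d+(q-2)\gamma$. Hence $u\gtrsim\tau$.

We claim also that

$$q\alpha u\ge\beta\,h\big(y_1^{2/q}/2\big).\tag{A.2}$$

For $d=1$ this follows from $2\alpha u=\beta h(y_1)$. Let $d\ge2$. For $k\le d-2$ we have $p_{k+1}\ge\gamma$, so $p_k\ge3\gamma/2$ and

$$y_{k+1}^2=y_k(1-\gamma/p_k)\ge y_k/3.$$

By induction, $y_{d-1}\ge y_1^{4/q}/3$. Using (A.1), stationarity in $y_d$, and $y_d<\sqrt{y_{d-1}}$ in turn, we get

$$q\alpha u=2^{d-1}p_1\ge2p_{d-1}=\frac{\beta y_{d-1}}{y_d(1+y_d)}\ge\beta\,h\big(\sqrt{y_{d-1}}\big).$$

This proves (A.2).

If $u\ge1$, then $x\ge1/3$. If $u<1$, then

$$y_1^2=(1+x)y_0\frac u{1+u}\ge\frac{\beta u}2,$$

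and (A.2) gives $\alpha u\gtrsim\beta(\beta u)^{1/q}$. Hence $u^{q-1}\gtrsim\kappa^q\mu$, while $x\ge u/3$. In all cases,

$$\|X(w)-\bar X(w)\|\ge x\gtrsim\min\{1,\ \tau+(\kappa^q\mu)^{1/(q-1)}\}.$$

By Lemma 2, the singularity degree is at most $|T|+1=d$. If it were smaller, Theorem 7 with $\alpha=\beta$ and $\gamma=\beta^2$ would give a distance $o(\beta^{1/(q-1)})$, contradicting the last display. □

*Proof of Proposition 10.* Let $X$ be the direct sum, in this order, of

$$[1+y_2],\quad[1+x],\quad[1-x],\quad\begin{bmatrix}1&y_2&x\\y_2&y_1&0\\x&0&1\end{bmatrix},\quad\begin{bmatrix}1&y_1\\y_1&y_0\end{bmatrix}.$$

Then $T=\{5\}$ and $N=\{8\}$, so $d=2$. For small $\alpha>0$, put $\lambda=\alpha^{1/6}/10$ and

$$w=\alpha\,(1,\ 1+\lambda,\ 1-\lambda,\ 1,\ \lambda^2,\ 1,\ 1,\ 1).$$

Then $\varepsilon(w)\lesssim\lambda^2$.

Let $\sigma=1-y_2^2/y_1$. Minimization over $y_0$ gives $y_0=y_1^2+\alpha$. The other coordinates of $X(w)$ minimize

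$$\frac{y_1^2}\alpha-\log(1+y_2)-\lambda^2\log(y_1\sigma)-\log\Big(1-\frac{x^2}\sigma\Big)-(1+\lambda)\log(1+x)-(1-\lambda)\log(1-x).$$

Stationarity in $y_2$ gives $y_2>0$. We may thus use $(y_1,\sigma,x)$ as variables, with $y_2=\sqrt{y_1(1-\sigma)}$. The stationarity conditions are

$$\frac{2y_1^2}\alpha=\frac{h(y_2)}2+\lambda^2,\qquad\frac{\sigma h(y_2)}{2(1-\sigma)}=\lambda^2+\frac{x^2}{\sigma-x^2},\qquad\frac x{\sigma-x^2}=\frac{\lambda-x}{1-x^2}.\tag{A.3}$$

The center $\bar X(w)$ satisfies the third equation with $\sigma=1$, so it has $x=\lambda/2$.

For $X(w)$, the third equation gives $0<x<\lambda$. The first gives $y_1<1$. Hence $y_2<1$, $h(y_2)\ge y_2/2$, and $y_1^2\ge\alpha y_2/8$. Multiplying the last inequality by $y_1>y_2^2$ yields $y_1/y_2\ge\alpha^{1/3}/2$.

Suppose that $\sigma\ge1/2$. The left side of the second equation in (A.3) is then at least

$$\frac{y_1}{8y_2}\ge\frac{\alpha^{1/3}}{16}>6\lambda^2,$$

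whereas its right side is at most $5\lambda^2$. So $\sigma<1/2$.

The third equation now gives $x\le(\lambda-x)/2$, that is, $x\le\lambda/3$. Therefore $\|X(w)-\bar X(w)\|\ge\lambda/6\gtrsim\sqrt{\varepsilon(w)}$. □
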